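# Quantum measurement tomography with many outcomes: a sharp average-case threshold and tight bounds for entangled probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zambrano, Ramos-Calderer and Kueng learn an $L$-outcome POVM in dimension $d$ from $O(d^2L/\epsilon^2)$ samples in average-case distance and $O((d^3+d^2L)/\epsilon^2)$ samples in operational distance. They state that both rates are optimal for non-adaptive single-copy protocols. We study how far these rates can be improved, at constant success probability and for $\epsilon$ below a small constant. The first rate is not optimal when $\epsilon\gg d^{-1/2}$. The true complexity has a sharp threshold at $\epsilon_*=\frac12\sqrt{(L-1)/d}$. If $\epsilon$ exceeds $\epsilon_*$ by any fixed factor, it is $\Theta(L/\epsilon^2)$. If $\epsilon$ is below $\epsilon_*$ by any fixed factor, it is $\Theta(L\min\{d^2/\epsilon^2,d/\epsilon^4\})$. Single-copy probes attain these rates, and adaptive batches of arbitrarily entangled probes cannot beat them. Feeding outcomes forward to a quantum memory lowers the rate below threshold to $\Theta(dL/\epsilon^2)$, and we determine how many outcomes must be fed forward. In operational distance, we prove that $\Omega((d^3+d^2L)/\epsilon^2)$ samples are necessary for non-adaptive protocols without feed-forward, even when all probes form one entangled state.

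## 1 Introduction

Readout errors can be corrected only as well as the detector is known. Quantum measurement tomography (QMT) supplies this knowledge by sending known probe states into the detector and reconstructing its positive operator-valued measure (POVM). Its main cost is the number of detector calls.

Zambrano, Ramos-Calderer and Kueng [1] analyzed projected least squares for this task. They obtained $O(d^2L/\epsilon^2)$ calls in the average-case distance $d_{\rm av}$ of Ref. [2], and $O((d^3+d^2L)/\epsilon^2)$ calls in the operational distance $d_{\rm op}$. They also stated matching lower bounds for non-adaptive single-copy protocols. Two questions remain.

The first concerns the accuracy. The $L$-dependent packing in Ref. [1] is separated in $\sqrt d\,d_{\rm av}$, and the proof ends by rescaling $\epsilon$ by $\sqrt d$. The rescaled operators are positive only for $\epsilon=O(d^{-1/2})$. In both distances, the term $d^2L/\epsilon^2$ is therefore established only for errors exponentially small in the number of qubits.

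The second concerns entanglement. Joint measurements reduce state tomography from $d^3/\epsilon^2$ to $d^2/\epsilon^2$ copies [3–5]. The dual resource for a detector is a probe entangled across calls. Das et al. [6] showed that such probes can increase the Fisher information and left their general role open. Mele and Bittel [7] learn binary POVMs with $O(d^2/\epsilon^2)$ calls, but they process the outcomes together with stored ancillas. The adaptive lower bound of Ref. [8] uses channels with quantum outputs and excludes entanglement between calls.

Our first result determines the complexity in $d_{\rm av}$. Throughout, put
$$\epsilon_*=\tfrac12\sqrt{(L-1)/d},\qquad r=\min\{d,\epsilon^{-2}\}.$$
Fix $\eta\in(0,1)$, and let $d,L\ge2$ and $\epsilon\le\epsilon_0(\eta)$. Up to factors depending only on $\eta$, Theorems 3 and 8 give the following optimal numbers of calls.

| Accuracy | Without feed-forward | Unrestricted |
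|---|---|---|
| $\epsilon\ge(1+\eta)\epsilon_*$ | $L/\epsilon^2$ | $L/\epsilon^2$ |
| $d^{-1/2}\le\epsilon\le(1-\eta)\epsilon_*$ | $dL/\epsilon^4$ | $dL/\epsilon^2$ |
| $\epsilon\le\min\{d^{-1/2},(1-\eta)\epsilon_*\}$ | $d^2L/\epsilon^2$ | $dL/\epsilon^2$ |

Feed-forward means that an outcome controls an operation on a quantum system retained during the call. The middle column is attained by non-adaptive single-copy probes, and its lower bounds allow adaptive batches of arbitrarily entangled probes.

Thus the average-case lower bound of Ref. [1] is false without a restriction on $\epsilon$. For an $n$-qubit readout ($L=d=2^n$) at small fixed accuracy, the complexity is $\Theta(4^n)$ instead of $\Theta(8^n)$. For $L\ll d$, the complexity without feed-forward jumps from order $d$ to order $d^3/L$ as $\epsilon$ drops below $\epsilon_*$.

Our second result shows that the operational rate of Ref. [1] does hold at every sufficiently small accuracy. It cannot be improved by any non-adaptive protocol without feed-forward, however entangled its probes are (Theorem 10).

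Two inequalities handle entangled probes. Lemma 6 bounds their Fisher matrix on a lossy detector by that of single-copy probes. Lemma 9 bounds the entropy deficit of their outcomes by gradually trading detector calls for trusted measurements. The remaining tools are known. The upper bounds adapt state tomography [3, 9], where a fourth-root Frobenius rate is familiar [10]. The passage from Fisher information to sample complexity follows Keskin et al. [5], who build on Ref. [11].

## 2 Preliminaries

A POVM is a tuple $E=(E_1,\dots,E_L)$ of positive semidefinite operators on $\mathbb C^d$ that sum to $\mathbb 1$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural.

**Definition 1 (Distances).** For $\Delta_j=E_j-E_j'$, let
$$d_{\rm op}=\max_\rho\frac12\sum_j|\operatorname{tr}\rho\Delta_j|,\qquad d_{\rm av}=\frac1{2d}\sum_j\sqrt{\|\Delta_j\|_F^2+(\operatorname{tr}\Delta_j)^2},$$
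where $\rho$ ranges over states. We also use $d_F=\frac1{2d}\sum_j\|\Delta_j\|_F\le d_{\rm av}$.

**Definition 2 (Protocols).** A protocol runs in finitely many rounds and keeps only classical information between them. Each round is chosen using a random seed and the earlier records, and has two steps.

1. An arbitrary quantum circuit produces a classical record and a joint state of some probe systems. It may use ancillas and trusted finite-outcome measurements. It may also make *active* detector calls, whose outcomes it can use freely.
2. Each probe system is sent to the detector, and the outcomes are recorded. These calls are *terminal*.

An $(N,M)$ protocol makes at most $N$ calls on every branch, at most $M$ of them active. It has *no feed-forward* if $M=0$. It is *parallel* if, in addition, it has one round. It has *accuracy* $\epsilon$ if, for every $E$, it outputs a POVM within distance $\epsilon$ of $E$ with probability at least $2/3$.

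A parallel protocol may use any state on $(\mathbb C^d)^{\otimes N}$. It may also measure ancillas in any way that does not depend on the detector outcomes. Taking $M=N$ allows arbitrary quantum circuits.

Let $Y$ denote the transcript. It includes the seed, which we fix when proving upper bounds on information. We use the following form of Fano's inequality.

**Lemma 1.** *Suppose that each fixed estimate is accurate on a set of parameters $\theta$ of prior mass at most $e^{-\Lambda}$, where $\Lambda\ge3$. If an estimate computed from $Y$ is accurate with probability at least $2/3$, then $I(\theta:Y)\ge\Lambda/3$.*

Indeed, data processing for the success event gives $I(\theta:Y)\ge\frac23\Lambda-\ln2$.

The Fisher matrix of a smooth model is $J=\sum_y\nabla p_\theta(y)\nabla p_\theta(y)^T/p_\theta(y)$. Our models are defined on open sets, so the gradient vanishes wherever $p_\theta(y)=0$, and such terms are omitted. Complex matrices carry the real inner product $\operatorname{Re}\operatorname{tr}A^\dagger B$.

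A prior has *log-Sobolev constant* $\kappa$ if all smooth $f>0$ satisfy
$$\mathbb E f\ln f-\mathbb Ef\,\ln\mathbb Ef\le\tfrac\kappa2\,\mathbb E\big[\|\nabla f\|^2/f\big].$$

**Lemma 2 (Known facts).** *A Gaussian of covariance $\kappa\mathbb 1$, conditioned on a convex body, has log-Sobolev constant $\kappa$ [12]. Haar measure on $U(d)$ has log-Sobolev constant $6/d$ [13]. For a prior with constant $\kappa$, a smooth function $h$ and $s>0$,*
$$I(\theta:Y)\le\tfrac\kappa2\,\mathbb E\operatorname{tr}J,\qquad \Pr(h\ge\mathbb Eh+s)\le\exp\Big(-\frac{s^2}{2\kappa\sup\|\nabla h\|^2}\Big).\tag{1}$$

The first inequality [11] follows by taking $f=p_\theta(y)+\delta$, summing over $y$ and letting $\delta\to0$. The second is Herbst's inequality.

Finally, let $\nu_\rho$ be the distribution on unit vectors with density $d\langle v|\rho|v\rangle$ relative to Haar measure. It is the outcome law of the uniform POVM on $\rho$. For a unit vector $u$, put $X_u=(d+1)|\langle u|v\rangle|^2$. The Haar mean of $|v\rangle\langle v|^{\otimes q}$ is the sum of the $q!$ permutation operators divided by $d(d+1)\cdots(d+q-1)$. Hence
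$$\mathbb E_{\nu_\rho}X_u=1+\langle u|\rho|u\rangle,\qquad \mathbb E_{\nu_\rho}X_u^q\le(q+1)!.\tag{2}$$

## 3 Outcome-wise projected least squares

### 3.1 Protocol

Write $E_j=d\,p_j\rho_j$, where $p$ is a probability vector and each $\rho_j$ is a state. We modify the protocol of Ref. [1] by using Haar-random probes and inserting a separate projection for each outcome.

1. *Data collection.* Send $N$ independent Haar-random pure states to the detector. Let $n_j$ count outcome $j$, and set $\hat p_j=n_j/N$.
2. *Least squares.* Let $\hat\rho_j$ be the mean of $(d+1)|v\rangle\langle v|-\mathbb 1$ over the probes $v$ that gave outcome $j$.
3. *Projection onto states.* Let $\tilde\rho_j$ be a state nearest to $\hat\rho_j$ in operator norm. Set $\tilde E_j=d\,\hat p_j\tilde\rho_j$, with $\tilde E_j=0$ if $n_j=0$.
4. *Projection onto POVMs.* Output a POVM nearest to $\tilde E$ in $d_{\rm av}$.

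### 3.2 Error analysis for $d_{\rm av}$

**Theorem 3.** *Let $d,L\ge2$ and $0<\epsilon\le1$. Accuracy $\epsilon$ in $d_{\rm av}$ is achieved*

- *(a) with $N=O(dLr/\epsilon^2)$ by the protocol above;*
- *(b) with $N=O(L/(\epsilon-\epsilon_*)^2)$ maximally mixed probes, if $\epsilon>\epsilon_*$;*
- *(c) with $N=M=O(dL/\epsilon^2)$ using feed-forward.*

*Proof.* (a) Condition on all outcomes. The probes that gave outcome $j$ are then independent with law $\nu_{\rho_j}$. As in Ref. [9], Eq. (2), Bernstein's inequality and a $1/4$-net of the sphere [14] give
$$\Pr(\|\hat\rho_j-\rho_j\|>s)\le2\cdot9^{2d}e^{-cn_js^2}\qquad(0<s\le1)$$
for an absolute constant $c>0$. The matrix $A=\tilde\rho_j-\rho_j$ obeys $\|A\|\le\min\{1,2\|\hat\rho_j-\rho_j\|\}$, so $\mathbb E\|A\|=O(\sqrt{d/n_j})$. Its trace norm is at most $2$, so $\|A\|_F^2\le\min\{d\|A\|^2,2\|A\|\}$. Therefore
$$\mathbb E\|\tilde\rho_j-\rho_j\|_F=O\big(\min\{(d^2/n_j)^{1/2},(d/n_j)^{1/4}\}\big).$$
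The triangle inequality gives
$$d_{\rm av}(E,\tilde E)\le\|\hat p-p\|_1+\tfrac12\sum_j\hat p_j\|\tilde\rho_j-\rho_j\|_F.\tag{3}$$
We have $\mathbb E\|\hat p-p\|_1\le\sqrt{L/N}$, $\sum_j\hat p_j^{1/2}\le L^{1/2}$ and $\sum_j\hat p_j^{3/4}\le L^{1/4}$. The mean of Eq. (3) is thus at most
$$\sqrt{L/N}+O\big(\min\{(d^2L/N)^{1/2},(dL/N)^{1/4}\}\big).$$
Step 4 at most doubles the error, and Markov's inequality proves (a).

(b) Output $(\hat p_j\mathbb 1)_j$. Since $E_j^2\le E_j$, we have $\|E_j-p_j\mathbb 1\|_F^2\le dp_j(1-p_j)$. Cauchy–Schwarz gives $\sum_j\sqrt{p_j(1-p_j)}\le\sqrt{L-1}$. The error is therefore at most $\epsilon_*+\|\hat p-p\|_1$.

(c) Send half of a maximally entangled pair into each call. Outcome $j$ occurs with probability $p_j$ and leaves the other half in the state $\rho_j^T$. Sort the retained systems by outcome. The joint measurement of O'Donnell and Wright [3] returns a state with mean squared Frobenius error at most $(4d-3)/n_j$. Rounding its result to a fine net makes it finite-valued, with bound $4d/n_j$. Eq. (3) then has mean at most $2\sqrt{dL/N}$, and we conclude as in (a). ∎

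## 4 Minimum sample complexity for $d_{\rm av}$

We construct two ensembles of detectors, one for $\epsilon$ well below the threshold and one for $\epsilon$ close to it. We then bound the information that any $(N,M)$ protocol obtains about them and apply Fano's inequality.

### 4.1 Construction of the ensembles

Let $W=[W_1,\dots,W_m]$ be a matrix with $d$ rows and $\|W\|<1$, divided into blocks of columns. It defines the POVM
$$E_j^W=W_jW_j^\dagger\quad(1\le j\le m),\qquad E_0^W=\mathbb 1-WW^\dagger.\tag{4}$$
Set $C_0=576e^{13}$ and $c_0=1/(256C_0)$. These constants are not optimized.

**Lemma 4.** *Suppose $\epsilon^2\le c_0\min\{1,\epsilon_*^2\}$. Put $m=L-1$ and $k=\min\{\lceil d/2\rceil,\lfloor c_0/\epsilon^2\rfloor\}$. There is a prior on matrices $W$ with $m$ blocks of $k$ columns and $\|W\|^2\le1/2$ that has log-Sobolev constant $C_0\epsilon^2/m$ and satisfies, for every POVM $\hat E$,*
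$$\Pr\big(d_F(E^W,\hat E)\le\epsilon\big)\le\exp(-4\lfloor d/2\rfloor km).$$

*Proof.* The assumption gives $k\ge1$. It also gives $mk\ge d/2$. This is clear if $k=\lceil d/2\rceil$, and otherwise it follows from $k\ge c_0/(2\epsilon^2)$ and $m=4d\epsilon_*^2$.

Split $\mathbb C^d=\mathcal H_1\oplus\mathcal H_2$, with dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. The space $\mathcal H_1$ contains at least $d/(4k)$ mutually orthogonal $k$-dimensional subspaces. Choose isometries $V_1,\dots,V_m$ from $\mathbb C^k$ onto these subspaces, cycling through them. Then
$$\Big\|\sum_jV_jV_j^\dagger\Big\|\le1+4mk/d\le6mk/d.$$
Set $W_j=wV_j+G_j$, where $w^2=d/(24mk)$ and $G_j:\mathbb C^k\to\mathcal H_2$. Draw the real and imaginary parts of the entries of $G=[G_1,\dots,G_m]$ as independent centered Gaussians of variance $\kappa=C_0\epsilon^2/m$, and condition on $\|G\|\le1/2$.

Since $\mathcal H_1\perp\mathcal H_2$, we get $\|W\|^2\le\frac14+\frac14$. Lemma 2 gives the log-Sobolev constant. Before conditioning, Gordon's bound [14] applied to the real and imaginary parts gives
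$$\mathbb E\|G\|\le2\sqrt\kappa\big(\sqrt{d/2}+\sqrt{mk}\big)\le4\sqrt{\kappa mk}\le1/4.$$
The conditioning event thus has probability at least $1/2$.

Let $\Pi$ project onto $\mathcal H_2$. Then $\Pi E_j^WV_j=wG_j$, so we define $\hat G_j=\Pi\hat E_jV_j/w$. If $d_F\le\epsilon$, at least half of the blocks satisfy
$$\|G_j-\hat G_j\|_F\le R:=4d\epsilon/(wm).$$
Each block has real dimension $D=2\lfloor d/2\rfloor k\ge2dk/3$, so $R^2/D\le576\epsilon^2/m$. Multiplying volume by maximal density, a ball of radius $R$ has Gaussian mass at most $(eR^2/(D\kappa))^{D/2}\le e^{-6D}$. A union bound over subsets of blocks, together with the conditioning, bounds the probability by $2^{m+1}e^{-3Dm}\le e^{-2Dm}$. ∎

Near the threshold we use slightly noisy projective measurements. Split $\mathbb 1$ into coordinate projectors $P_1,\dots,P_L$ of ranks $k_j\in\{\lfloor d/L\rfloor,\lceil d/L\rceil\}$. For $U\in U(d)$, put
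$$P_j^U=UP_jU^\dagger,\qquad E_j(U)=(1-\eta/4)P_j^U+\frac{\eta}{4L}\mathbb 1.\tag{5}$$
This is Eq. (4) with $m=L$ and $W=\sqrt{1-\eta/4}\,U$, after outcome $0$ is replaced by a uniformly random label.

**Lemma 5.** *Suppose $2\le L\le\eta d/100$ and $\epsilon\le(1-\eta)\epsilon_*$. For Haar-random $U$ and every POVM $\hat E$,*
$$\Pr\big(d_F(E(U),\hat E)\le\epsilon\big)\le\exp(-\eta^2d^2/1152).$$

*Proof.* Let $q_j^2=k_j(1-k_j/d)$. The matrices $Q_j=(P_j^U-k_j\mathbb 1/d)/q_j$ are traceless and have unit Frobenius norm. Pairing $Q_j$ with $E_j(U)-\hat E_j$ gives
$$2d\,d_F\ge(1-\eta/4)\sum_jq_j-h(U),\qquad h(U)=\sum_j\operatorname{tr}Q_j\hat E_j.$$
Since $|k_j-d/L|\le1$, we have $\sum_jq_j\ge(1-L/d)\sqrt{d(L-1)}$. Also $2d\epsilon_*=\sqrt{d(L-1)}$. Hence $d_F\le\epsilon$ forces
$$h(U)\ge\tfrac\eta2\sqrt{d(L-1)}\ge\eta\sqrt{dL/8}.$$

The Haar mean of $h$ is zero. For anti-Hermitian $A$, its derivative along $e^{sA}U$ is $\operatorname{tr}[A(T-T^\dagger)]$, where $T=\sum_jP_j^U\hat E_j/q_j$. The summands of $T$ have orthogonal ranges. Using $\|\hat E_j\|\le1$ and $k_j\le2d/3$, we obtain
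$$\|T\|_F^2\le\sum_jk_j/q_j^2\le3L.$$
Thus $\|\nabla h\|^2\le12L$, and Eq. (1) with $\kappa=6/d$ proves the claim. ∎

### 4.2 Upper bound on mutual information

For an entangled probe, the contributions of different calls to the score $\nabla\ln p_\theta$ can be strongly correlated. When some outcomes are lost, we can give these contributions independent mean-zero coefficients, which removes the cross terms.

**Lemma 6.** *Let $F^\theta$ be a smooth family of POVMs on an open parameter set, and let $J_\rho$ be its Fisher matrix on a fixed probe $\rho$. Measure each factor of a fixed $n$-partite state $\Psi$ with $F^\theta$, obtaining $x=(x_1,\dots,x_n)$. Let $S$ contain each index independently with probability $\tau<1$. The Fisher matrix of $(S,x_S)$ satisfies*
$$J\preceq\frac\tau{1-\tau}\sum_{\ell=1}^n\mathbb E\,J_{\rho_\ell},$$
*where $\rho_\ell$ is the state of system $\ell$ conditioned on all the other outcomes.*

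*Proof.* Let $p(x)=\operatorname{tr}[\Psi\bigotimes_\ell F_{x_\ell}]$, and define
$$\xi_\ell(x)=\frac{\operatorname{tr}[\Psi\,(F_{x_1}\otimes\cdots\otimes\nabla F_{x_\ell}\otimes\cdots\otimes F_{x_n})]}{p(x)}.$$
If $p(x)=0$, the numerator vanishes too, because varying only the $\ell$-th POVM keeps the probability nonnegative. We set $\xi_\ell=0$ there. Given the other outcomes, $\xi_\ell$ is the score of the fixed probe $\rho_\ell$. Thus $\mathbb E\xi_\ell\xi_\ell^T=\mathbb EJ_{\rho_\ell}$.

Summing over the hidden outcomes and using the product rule, the score of $(S,x_S)$ is $\sum_{\ell\in S}\mathbb E[\xi_\ell\mid S,x_S]$. For $\ell\notin S$, we have $\mathbb E[\xi_\ell\mid S,x_S]=0$, because $\sum_j\nabla F_j=0$. The score therefore equals
$$\mathbb E\Big[\sum_\ell c_\ell\xi_\ell\,\Big|\,S,x_S\Big],\qquad c_\ell=\begin{cases}1,&\ell\in S,\\-\tau/(1-\tau),&\ell\notin S.\end{cases}$$
The $c_\ell$ are independent of each other and of $x$. They have mean zero and variance $\tau/(1-\tau)$. Conditional Jensen's inequality gives
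$$J\preceq\sum_{\ell,\ell'}\mathbb E[c_\ell c_{\ell'}]\,\mathbb E[\xi_\ell\xi_{\ell'}^T]=\frac\tau{1-\tau}\sum_\ell\mathbb E\xi_\ell\xi_\ell^T.\qquad∎$$

The factor $\tau/(1-\tau)$ is familiar from lossy quantum metrology [15, 16]. Those bounds concern the quantum Fisher information, which would lose a factor $k$ in the next lemma. We use their channel-extension method, summed over parameters as in Ref. [17], only for the active calls.

**Lemma 7.** *Suppose $W$ has $m$ blocks of at most $k$ columns and $\|W\|^2\le1-\lambda$, where $0<\lambda<1$. The transcript of any $(N,M)$ protocol run on $E^W$ satisfies*
$$\operatorname{tr}J(W)\le32\,m(N+kM)/\lambda^2.$$

*Proof.* Fisher information adds over rounds, conditionally on the past. It therefore suffices to treat one round, with $n$ terminal and $n'$ active calls. Its score is the sum of two parts, obtained by varying $W$ only in the terminal calls or only in the active calls.

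*Terminal calls.* Condition on the record of step 1, which does not depend on this variation. Put $\tau=1-\lambda/2$ and
$$F_j=W_jW_j^\dagger/\tau\quad(j\ge1),\qquad F_0=\mathbb 1-WW^\dagger/\tau\ge\frac{\lambda}{2\tau}\mathbb 1.$$
We can simulate $E^W$ by measuring $F$, erasing the outcome with probability $1-\tau$, and reporting erasures as $0$.

For any state $\rho$, the gradient of $\operatorname{tr}\rho F_j$ is $2\rho W_j/\tau$, and $\|\rho W_j\|_F^2\le\operatorname{tr}\rho W_jW_j^\dagger$. Each outcome $j\ge1$ thus contributes at most $4/\tau$ to $\operatorname{tr}J_\rho$. Outcome $0$ has gradient $-2\rho W/\tau$ and contributes at most $8(1-\lambda)/(\tau\lambda)$. By Lemma 6 and data processing, this part of the score has mean squared norm at most
$$\frac{2n}{\lambda}\Big(4m+\frac{8(1-\lambda)}\lambda\Big)\le\frac{16mn}{\lambda^2}.$$

*Active calls.* Vary $W$ in a direction $H=[H_1,\dots,H_m]$, and write $E_j=E_j^W$. Define
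$$K_j=W_j^\dagger,\quad\dot K_j=H_j^\dagger\quad(j\ge1),\qquad K_0=E_0^{1/2},\quad\dot K_0=-E_0^{-1/2}WH^\dagger.$$
Then $E_j=K_j^\dagger K_j$ and $\dot E_j=\dot K_j^\dagger K_j+K_j^\dagger\dot K_j$ for all $j$. To first order, the detector is therefore dilated by the isometry $\mathcal V=\sum_j|j\rangle|j\rangle\otimes K_j$ with derivative $\dot{\mathcal V}=\sum_j|j\rangle|j\rangle\otimes\dot K_j$. The protocol receives only the first register. We have
$$\mathcal V^\dagger\dot{\mathcal V}=0,\qquad \dot{\mathcal V}^\dagger\dot{\mathcal V}=H(\mathbb 1+W^\dagger E_0^{-1}W)H^\dagger\le HH^\dagger/\lambda.$$

Purify step 1. The record of the round then comes from a fixed POVM applied to a vector $\Phi$. By Cauchy–Schwarz, its Fisher information in direction $H$ is at most $4\|\dot\Phi\|^2$. The derivative $\dot\Phi$ has one term for each active call. Any two terms are orthogonal, because their inner product contains $\mathcal V^\dagger\dot{\mathcal V}$ at the later call. Hence
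$$\|\dot\Phi\|^2\le\lambda^{-1}\sum_{\ell=1}^{n'}\operatorname{tr}(\omega_\ell HH^\dagger),$$
where the state $\omega_\ell$ entering call $\ell$ does not depend on $H$. Over a real orthonormal basis of directions, $\sum_HHH^\dagger\le2mk\,\mathbb 1$. This part of the score thus has mean squared norm at most $8mkn'/\lambda$.

Combining the two parts with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ proves the lemma. ∎

### 4.3 Lower bound on the sample complexity

**Theorem 8.** *For every $\eta\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $d,L\ge2$ and $0<\epsilon\le\epsilon_0$. Every $(N,M)$ protocol with accuracy $\epsilon$ in $d_{\rm av}$ has $N\ge cL/\epsilon^2$. If also $\epsilon\le(1-\eta)\epsilon_*$, then*
$$N+rM\ge c\,\frac{dLr}{\epsilon^2},\tag{6}$$
*and this holds even if accuracy is required only in $d_F$.*

*Proof.* The detector $E_j=p_j\mathbb 1$ returns independent samples of $p$ on every input. An estimate accurate in $d_{\rm av}$ gives an estimate of $p$ in total variation through its normalized traces. The first claim is therefore the classical lower bound for distribution learning [18].

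For Eq. (6), take $\epsilon_0^2\le c_0$. Restricting the directions in which $W$ varies can only decrease $\operatorname{tr}J$, so Lemma 7 applies to both ensembles.

Suppose first that $\epsilon^2\le c_0\epsilon_*^2$. Use the prior of Lemma 4. Lemma 1, Eq. (1) and Lemma 7 with $\lambda=1/2$ give
$$\tfrac43\lfloor d/2\rfloor k(L-1)\le I(W:Y)\le64C_0\epsilon^2(N+kM).$$
Since $k=\Theta(r)$, Eq. (6) follows.

Otherwise $c_0\epsilon_*^2<\epsilon^2\le(1-\eta)^2\epsilon_*^2$. Then $L/d\le8\epsilon_*^2\le8\epsilon_0^2/c_0$, which is at most $\eta/100$ if $\epsilon_0$ is small enough. In particular $d\ge200/\eta$, so the exponent in Lemma 5 exceeds $3$. Use the ensemble (5), with $k=\lceil d/L\rceil$ and $\lambda=\eta/4$. The same three inequalities give
$$\frac{\eta^2d^2}{3456}\le I(U:Y)\le\frac3d\cdot\frac{512L(N+kM)}{\eta^2}.$$
Thus $N+kM=\Omega(\eta^4d^3/L)$. In this range $k$, $r$ and $\epsilon^{-2}$ are all $\Theta(d/L)$, so Eq. (6) follows again. ∎

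Setting $M=0$ or $M=N$ and comparing with Theorem 3 gives the table in the introduction. Eq. (6) is also tight for all intermediate budgets. If its left side is a sufficiently large multiple of $dLr/\epsilon^2$, then either $N$ suffices for Theorem 3(a) or $M$ suffices for Theorem 3(c). Below threshold, beating single-copy probes by more than a constant factor therefore requires feeding forward $\Omega(dL/\epsilon^2)$ outcomes.

## 5 Minimum sample complexity for $d_{\rm op}$

By Theorem 3, a reduction to $d_{\rm av}$ cannot give the term $d^2L/\epsilon^2$ at fixed accuracy. We instead hide all variation of the detector along a single unknown vector.

### 5.1 Construction of the ensemble

Let $m=\lfloor L/2\rfloor$. For a unit vector $u$, signs $s\in\{\pm1\}^m$ and $0<\gamma\le1$, define
$$E^{u,s}_{i,\pm}=\frac{\mathbb 1\pm\gamma s_i|u\rangle\langle u|}{2m}\qquad(1\le i\le m).\tag{7}$$
Add a zero element if $L$ is odd. The probe $u$ attains the operational distance, so
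$$d_{\rm op}(E^{u,s},E^{u,s'})=\frac\gamma m\,\big|\{i:s_i\ne s_i'\}\big|.\tag{8}$$

### 5.2 Upper bound on mutual information

A fixed probe $\rho$ carries information of order $\gamma^2\langle u|\rho|u\rangle^2$, which averages to $O(\gamma^2/d^2)$ for random $u$. With an entangled state, however, the other outcomes could steer a probe toward $u$. Lemma 6 does not rule this out, because its conditional states depend on the detector.

We show that such steering would be visible to a trusted measurement, and use this to interpolate between the two kinds of measurement. Differentiating an entropy with respect to an erasure probability is an idea from the area theorem in coding theory [19].

**Lemma 9.** *Let $\Psi$ be any fixed state on $(\mathbb C^d)^{\otimes N}$, let $u$ be Haar random, and let $0<\gamma\le1/10$. Measure every factor with $\{(\mathbb 1\pm\gamma|u\rangle\langle u|)/2\}$, obtaining $Z\in\{\pm1\}^N$. Then*
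$$N\ln2-H(Z\mid u)\le8\gamma^2N/d^2.$$

*Proof.* Fix $a,b\ge0$ with $a+b\le1$. Independently place each system in a set $A$ with probability $a$, in a set $B$ with probability $b$, and discard it otherwise. Measure the systems in $A$ with $\{(\mathbb 1\pm2\gamma|u\rangle\langle u|)/2\}$, obtaining signs $z_A$. Measure those in $B$ with the uniform POVM, obtaining vectors $v_B$. Define
$$K(a,b)=\mathbb E_{A,B}\big[|A|\ln2-H(z_A\mid v_B,u)\big].$$
This is a polynomial in $(a,b)$, and $K(0,b)=0$. At $(a,b)=(1/2,0)$, filling the discarded positions with fair signs reproduces $Z$. Conditioning on $A$ can only lower its entropy, so
$$N\ln2-H(Z\mid u)\le K(1/2,0).\tag{9}$$

Each partial derivative of $K$ is a sum over systems $\ell$. The $\ell$-th term is the expected change when $\ell$ is added to $A$ or to $B$, with $A$ and $B$ drawn on the other systems. In that experiment, let $\rho_\ell$ be the state of system $\ell$ given $(A,B,u,z_A,v_B)$, and let $\rho_\ell'$ be its state given $(A,B,u,v_B)$. Put
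$$\alpha_\ell=\langle u|\rho_\ell|u\rangle,\qquad\beta_\ell=\langle u|\rho_\ell'|u\rangle.$$
A sign with mean $\mu$ has entropy at least $\ln2-\mu^2$. The chain rule therefore gives
$$\partial_aK=\sum_\ell\mathbb E\big[\ln2-H(z_\ell\mid z_A,v_B,u)\big]\le4\gamma^2\sum_\ell\mathbb E\alpha_\ell^2,\tag{10}$$
$$\partial_bK=\sum_\ell\mathbb E\,I(z_A:v_\ell\mid v_B,u)=\sum_\ell\mathbb E\,D(\nu_{\rho_\ell}\|\nu_{\rho_\ell'}),\tag{11}$$
where $D$ is the relative entropy.

For probability densities $P$ and $Q$, we have $\int(\sqrt P-\sqrt Q)^2\le D(P\|Q)$. Cauchy–Schwarz then yields
$$(\mathbb E_PX-\mathbb E_QX)^2\le2(\mathbb E_PX^2+\mathbb E_QX^2)\,D(P\|Q).$$
Taking $X=X_u$ and using Eq. (2), we obtain
$$(\alpha_\ell-\beta_\ell)^2\le24\,D(\nu_{\rho_\ell}\|\nu_{\rho_\ell'}).\tag{12}$$

Ignoring $z_A$ amounts to tracing out $A$. Hence $v_B$ is independent of $u$, and $\rho_\ell'$ is a function of $(B,v_B)$ alone. Averaging over $u$ gives
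$$\mathbb E\beta_\ell^2=\mathbb E\,\frac{1+\operatorname{tr}(\rho_\ell')^2}{d(d+1)}\le\frac2{d^2}.\tag{13}$$

Insert $\alpha_\ell^2\le2(\alpha_\ell-\beta_\ell)^2+2\beta_\ell^2$ into Eq. (10), and use Eqs. (11)–(13). The result is
$$\partial_aK\le192\gamma^2\,\partial_bK+16\gamma^2N/d^2.$$
Now follow the segment $b=192\gamma^2(1/2-a)$ for $0\le a\le1/2$. It lies in the allowed triangle because $96\gamma^2\le1$. Along it, $K$ starts at zero and has derivative at most $16\gamma^2N/d^2$. Thus $K(1/2,0)\le8\gamma^2N/d^2$, and Eq. (9) completes the proof. ∎

### 5.3 Lower bound on the sample complexity

**Theorem 10.** *There is an absolute constant $\epsilon_1>0$ such that, for all $d,L\ge2$ and $0<\epsilon\le\epsilon_1$, every parallel protocol with accuracy $\epsilon$ in $d_{\rm op}$ has*
$$N=\Omega\Big(\frac{d^3+d^2L}{\epsilon^2}\Big).$$
*Moreover, every $(N,M)$ protocol with this accuracy has $N+dM=\Omega(d^3/\epsilon^2)$.*

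*Proof.* We start with the second claim. Padding with zero elements and merging outcomes reduces it to $L=2$. In that case $d_F\le d_{\rm op}/\sqrt d$ and $\epsilon_*=1/(2\sqrt d)$. Apply Theorem 8 with $\eta=1/2$ and accuracy $\epsilon/\sqrt d$, for which $r=d$. This proves the second claim, and also the first when $L<48$.

For $L\ge48$, use Eq. (7) with $\gamma=8\epsilon\le1/10$, Haar-random $u$ and independent uniform $s$. Reveal $u$ after the experiment. By Eq. (8), two sign vectors compatible with the same estimate differ in at most $m/4$ places. Hoeffding's inequality bounds the mass of the compatible set by $e^{-m/8}$. Since $m\ge24$, Lemma 1, with $u$ included in the transcript, gives
$$I(s:Y\mid u)\ge m/24.$$

In a parallel protocol, the seed and the preparation record are independent of $(u,s)$. Conditioning on them fixes the probe state $\Psi$. The outcomes then have the law of $(i_\ell,s_{i_\ell}Z_\ell)_{\ell\le N}$, where $Z$ is as in Lemma 9 and the $i_\ell$ are independent uniform labels. Therefore
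$$I(s:Y\mid u)\le N\ln(2m)-\big(N\ln m+H(Z\mid u)\big)\le512\,\epsilon^2N/d^2.$$
It follows that $N=\Omega(d^2L/\epsilon^2)$. Combining the two lower bounds proves the theorem. ∎

This matches the global 2-design upper bound of Ref. [1] up to an absolute constant.

## 6 Synopsis

The two global rates of Ref. [1] behave differently once $\epsilon\gg d^{-1/2}$. In average-case distance, single-copy probes improve the stated rate by a factor $d\epsilon^2$ below the threshold $\epsilon_*$ and by a factor $d^2$ above it. For small $\epsilon$ outside a fixed relative window around $\epsilon_*$, no protocol without feed-forward does better. In operational distance, the stated rate is optimal among all parallel protocols. For $L\ge d$ and small fixed accuracy, the parallel complexities in the two distances thus differ by a factor of order $d$.

Several cases remain outside our results. We do not resolve the window $\epsilon=(1+o(1))\epsilon_*$. Our operational bound $\Omega(d^2L/\epsilon^2)$ at fixed accuracy is proved only for one round. The improved estimator uses Haar-random probes, and we have not analyzed it for general 2-designs or product states.
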